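# Optimal Near-Interpolators: The Least Test Error below the Noise Floor when the Covariance Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Sonthalia and Hu computed the test error of ridge regression trained to an error $\tau$ below the noise floor, for Gaussian data with covariance eigenvalues $i^{-\alpha}$. We determine exactly how far this trade-off can be improved by an algorithm that outputs a linear predictor and is not told the eigenvectors of the covariance. The optimal curve comes from solving their self-consistent equation at negative regularizers. At every $\tau$, ridge regression is strictly worse than optimal, and early-stopped gradient flow is strictly worse than ridge regression. When the dimension is much larger than the sample size, the optimal test error is explicit and increases strictly with $\alpha$. For $\alpha=2$ and unit noise it equals $1+(1-\sqrt\tau)^2$. As $\alpha\to\infty$ it converges to the minimax trade-off over all Gaussian designs, which we compute and which behaves like $\pi^2/(16\tau)$ as $\tau\to0$.

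## 1 INTRODUCTION

A near-interpolator is a predictor whose training error is positive but smaller than the variance of the label noise. For Gaussian data with a power-law spectrum, Wang, Sonthalia and Hu (2024) found the limiting test error of near-interpolating ridge regressors as a function of their training error. Their curve describes one algorithm. This raises the question: *how much of that test error must every algorithm pay?*

The strongest answer we know of is due to Ghosh and Belkin (2022). With $n$ samples, $p$ features and unit noise, a linear predictor with training error $\tau$ has excess test error at least $\frac np(1-\sqrt\tau)^2$. This tends to zero when $p\gg n$, whereas the excess error of ridge regression does not. Their bound is asymptotically tight in that regime for an algorithm that knows the population covariance. We close the gap for algorithms that have to work from the sample.

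**Our results.** We prove a lower bound for all algorithms that do not know the population eigenvectors, and give an algorithm that matches it exactly (Theorem 1.4). We place ridge regression and early stopping relative to this optimum (Theorem 1.5). We then compute the optimum explicitly (Theorem 1.6) and find its worst case over all spectra (Theorem 1.7).

**Implications.** Fitting below the noise floor has a cost of constant order that no amount of overparametrization removes. Ridge regression nevertheless overpays, by a factor that diverges as $\tau$ approaches the noise floor. For example, let $\alpha=2$, $p\gg n$ and $\tau=1/2$. The limiting excess test errors are:

| Ghosh–Belkin lower bound | Optimum (this paper) | Ridge regression |
|---|---|---|
| $0$ | $(1-1/\sqrt2)^2\approx0.086$ | $(5-\sqrt{17})/4\approx0.219$ |

### 1.1 Related works

**Near-interpolation.** Wang et al. (2024) report that faster eigenvalue decay worsens the trade-off for ridge regression, and they ask about the connection to early stopping. Theorems 1.6 and 1.5 address these two points. Mallinar et al. (2022) treat the minimum-norm interpolator under the same spectra.

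**Lower bounds.** The bounds of Muthukumar et al. (2020) for interpolators and of Ghosh and Belkin (2022) for near-interpolators concern whitened features, so they cannot depend on $\alpha$. Cheng et al. (2022) and Cheng and Barber (2026) study the cost of constraining the training error in Bayesian linear models. We borrow the Lagrangian treatment of the constraint from Ghosh and Belkin and from Cheng et al.

### 1.2 Notations

The columns of $X\in\mathbb R^{p\times n}$ are i.i.d. centered Gaussian vectors, and $y=X^\top\beta^\star+\varepsilon$. The entries of $\varepsilon$ are i.i.d., centered and independent of $X$. We normalize their variance to $1$. Throughout, $\|\beta^\star\|\le b$ for a fixed $b\ge0$. If the covariance is $\Sigma$, then
$$\mathcal E_{\rm train}(\beta)=\tfrac1n\|X^\top\beta-y\|^2,\qquad \mathcal E_{\rm test}(\beta)=1+(\beta-\beta^\star)^\top\Sigma(\beta-\beta^\star).$$
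We write $\hat\Sigma=XX^\top/n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ do not depend on $n$. An *algorithm* is a sequence of measurable, possibly randomized, maps $(X,y)\mapsto\hat\beta\in\mathbb R^p$. It need not be linear in $y$.

### 1.3 Our contributions

**Definition 1.1 (Optimal trade-off).** Let $\mathcal P=(\mathcal P_n)$ be a sequence of classes of problems, and let $\tau\in(0,1)$. Then $\mathcal E^{\rm opt}(\tau;\mathcal P)$ is the infimum of $\limsup_n\sup_{\mathcal P_n}\mathbb E\,\mathcal E_{\rm test}(\hat\beta)$ over all algorithms with $\limsup_n\sup_{\mathcal P_n}\mathbb E\,\mathcal E_{\rm train}(\hat\beta)\le\tau$.

**Assumption 1.2 (Power-law spectrum, unknown eigenvectors).** We have $\alpha>1$ and $n/p\to\gamma\in[0,1)$. The covariance is $O\Sigma O^\top$, where $\Sigma=\mathrm{diag}(i^{-\alpha})_{i\le p}$ and $O$ is orthogonal.

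We write $\mathcal E^{\rm opt}_{\alpha,\gamma}(\tau)$ for the optimal trade-off over all such $O$ and all $\|\beta^\star\|\le b$.

**Main problem:** compute $\mathcal E^{\rm opt}_{\alpha,\gamma}(\tau)$.

We use three functions from Wang et al. (2024), extended analytically to $k\in\mathbb C\setminus(-\infty,0]$:
$$\mathcal I(k)=\int_0^{1/\gamma}\frac{dx}{1+kx^\alpha},\qquad \mathcal J(k)=\int_0^{1/\gamma}\frac{dx}{(1+kx^\alpha)^2},\qquad \mathcal R(k)=k(1-\mathcal I(k)).$$
Here $1/0=\infty$, and $\mathcal R'=1-\mathcal J$. Their trade-off formula states that ridge regression with regularizer $rn^{-\alpha}$, where $r=\mathcal R(k)>0$ and $k>0$, has limiting errors
$$\tau=\frac{(1-\mathcal I(k))^2}{1-\mathcal J(k)},\qquad \mathcal E^{\rm ridge}(\tau)=\frac1{1-\mathcal J(k)}.\tag{1}$$

**Definition 1.3 (Price of a direction).** Let $\mathcal S$ be the set of $s>0$ for which $\mathcal R(k)=-s$ has a solution $k_s$ with $\operatorname{Im}k_s>0$. For $s\in\mathcal S$ put
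$$\mu(ds)=\frac{\operatorname{Im}k_s}{\pi|k_s|^2}\,ds,\qquad g(s)=\frac{|k_s|^2}{s^2}.$$
Outside $\mathcal S$, put $\mu=0$ and $g=1$.

Section 2 shows that $k_s$ is unique, that $g$ is bounded, and that $\mu$ is the limiting spectral distribution of the scaled Gram matrix
$$K=n^{\alpha-1}X^\top X .$$
The number $g(s)$ is the test error paid per unit of squared fit along an eigenvector of $K$ with eigenvalue $s$. A *filter* $f:(0,\infty)\to[0,1]$ defines the estimator $\hat\beta_f=X(X^\top X)^{-1}f(K)y$.

**Theorem 1.4 (Optimal trade-off formula).** Suppose Assumption 1.2 holds and $\tau\in(0,1)$. Let $\omega>0$ be the unique solution of
$$\int\Big(\frac{\omega g}{1+\omega g}\Big)^2d\mu=\tau .$$
Then
$$\mathcal E^{\rm opt}_{\alpha,\gamma}(\tau)=1+\int\frac{g}{(1+\omega g)^2}\,d\mu .$$
The optimum is attained by the filter equal to $f_\omega=1/(1+\omega g)$ on $(0,n^{\alpha/2}]$ and to $1$ above $n^{\alpha/2}$.

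The lower bound holds for each fixed $\beta^\star$, on average over a uniformly random $O$. For a rotation-equivariant algorithm and $\beta^\star=0$, the errors do not depend on $O$. For such algorithms the bound therefore applies to the diagonal model of Wang et al. itself.

Let $\mathcal E^{\rm flow}(\tau)$ be the limiting expected test error of gradient flow on $\frac12\mathcal E_{\rm train}$, started at $0$ and stopped at time $tn^\alpha$. The constant $t$ is chosen so that the limiting training error is $\tau$.

**Theorem 1.5 (Ridge regression and early stopping are suboptimal).** Under Assumption 1.2, for every $\tau\in(0,1)$,
$$1<\mathcal E^{\rm opt}_{\alpha,\gamma}(\tau)<\mathcal E^{\rm ridge}(\tau)<\mathcal E^{\rm flow}(\tau).$$
As $\tau\to1$, we have $\mathcal E^{\rm opt}_{\alpha,\gamma}(\tau)-1=O((1-\tau)^2)$, whereas $\mathcal E^{\rm ridge}(\tau)-1\sim\frac{\alpha-1}{\alpha+1}(1-\tau)$.

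**Theorem 1.6 (Closed form).** Let $\gamma=0$. For $\theta\in(0,\pi)$ put
$$h(\theta)=\frac{\sin(\theta/\alpha)}{\sin(\theta-\theta/\alpha)},\qquad q(\theta)=\frac{\theta-(\alpha-1)h(\theta)\sin\theta}{\pi}.$$
Then $q$ increases from $0$ to $1$, and the optimal curve is parametrized by $\omega>0$ as
$$\tau=\int_0^\pi\frac{\omega^2\,dq(\theta)}{(\omega+h(\theta)^2)^2},\qquad \mathcal E^{\rm opt}_{\alpha,0}(\tau)=1+\int_0^\pi\frac{h(\theta)^2\,dq(\theta)}{(\omega+h(\theta)^2)^2}.$$
Moreover:

1. $\mathcal E^{\rm opt}_{2,0}(\tau)=1+(1-\sqrt\tau)^2$.
2. On $\mathcal S$, the filter $f_\omega$ is increasing if $\alpha>2$, constant if $\alpha=2$, and decreasing if $\alpha<2$.
3. For each $\tau\in(0,1)$, $\mathcal E^{\rm opt}_{\alpha,0}(\tau)$ is strictly increasing in $\alpha$.

Thus for $\alpha<2$ it is best to fit the noise more closely along the smaller eigendirections of the bulk. Ridge regression and early stopping do the opposite.

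The last result shows that power laws are asymptotically the hardest spectra. Let $\mathcal G_n$ consist of all problems with $p\ge n$, positive definite covariance of trace at most $1$, and $\|\beta^\star\|\le b$.

**Theorem 1.7 (Worst case over all Gaussian designs).** As $t$ ranges over $(0,\infty)$, the optimal trade-off over $\mathcal G$ is
$$\tau=\frac12\Big(\frac{\arctan t}{t}+\frac1{1+t^2}\Big),\qquad \mathcal E^{\rm opt}(\tau;\mathcal G)=1+\frac12\Big(t\arctan t-\frac{t^2}{1+t^2}\Big).$$
It equals $\lim_{\alpha\to\infty}\mathcal E^{\rm opt}_{\alpha,0}(\tau)$. In particular, $\tau\,\mathcal E^{\rm opt}(\tau;\mathcal G)\to\pi^2/16$ as $\tau\to0$.

For comparison, when $\gamma=0$ the ridge curve (1) tends to $1/\tau$ as $\alpha\to\infty$.

### 1.4 Organization

Section 2 states the random matrix results, whose longer proofs are in the Appendix. Section 3 proves Theorems 1.4 and 1.5, and Section 4 proves Theorems 1.6 and 1.7. Sections 5 and 6 discuss further related work and limitations.

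## 2 PRIMER ON RANDOM MATRIX THEORY

We begin with the self-consistent equation, in the manner of Silverstein and Choi (1995). Let $\mathcal D=\{k:\operatorname{Im}k>0,\ \operatorname{Im}\mathcal R(k)\ge0\}$.

**Lemma 2.1.** On $\mathcal D$, the map $\mathcal R$ is injective and $\mathcal R'\ne0$. Hence $\mathcal S$ is open, and $k_s$ is unique and smooth in $s$. Furthermore, $s\,g(s)$ is strictly increasing on $\mathcal S$.

*Proof.* Write $\lambda=x^{-\alpha}$, with all integrals taken in $x$ over $(0,1/\gamma)$. Then
$$\mathcal R(k)=k\Big(1-\int\frac{\lambda^2}{|\lambda+k|^2}\Big)-|k|^2\int\frac{\lambda}{|\lambda+k|^2}.\tag{2}$$
So $\int\lambda^2/|\lambda+k|^2\le1$ on $\mathcal D$. For $k,k'\in\mathcal D$ we have $\mathcal R(k)-\mathcal R(k')=(k-k')c$, where
$$c=1-\int\frac{\lambda^2}{(\lambda+k)(\lambda+k')},\qquad \operatorname{Re}c\ge\frac12\int\Big|\frac\lambda{\lambda+k}-\frac\lambda{\lambda+\overline{k'}}\Big|^2>0 .$$
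Since $c=\mathcal R'(k)$ when $k'=k$, the first claim follows. The inverse function theorem gives the second.

Put $w_s=|\lambda+k_s|^{-2}$. By (2), $\int\lambda^2w_s=1$ and $\int\lambda w_s=1/(sg(s))$. Let $s<s'$ lie in $\mathcal S$. From $s'-s=(k_s-k_{s'})c$ we get $\operatorname{Re}k_s>\operatorname{Re}k_{s'}$. Thus $1/w_s-1/w_{s'}$ is a strictly increasing affine function of $\lambda$. Since $\int\lambda^2(w_{s'}-w_s)=0$, the difference $w_{s'}-w_s$ has the sign of $\lambda-\lambda_0$ for some $\lambda_0>0$. Therefore
$$\frac1{s'g(s')}-\frac1{sg(s)}=\int\Big(\frac1\lambda-\frac1{\lambda_0}\Big)\lambda^2(w_{s'}-w_s)<0.\qquad\square$$

Under Assumption 1.2, write $X=OX_0$ with $X_0=\Sigma^{1/2}Z$ and $Z$ standard Gaussian. Put
$$\lambda_i=(n/i)^\alpha,\quad \Lambda=\mathrm{diag}(\lambda_i),\quad W=n^{-1/2}\Lambda^{1/2}Z,\quad N=W^\top\Lambda W,\quad A=K^{-1}NK^{-1}.$$
Then $K=W^\top W$. The matrix $A$ converts fitted values into test error: for $u\in\mathbb R^n$,
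$$\|\Sigma^{1/2}X_0(X_0^\top X_0)^{-1}u\|^2=\tfrac1nu^\top Au .\tag{3}$$

An algorithm sees $K$ but not $A$, so the relevant matrix is $\bar A(K)=\mathbb E[A\mid K]$. Let $(s_j,v_j)$ be the eigenpairs of $K$. The $s_j$ are almost surely distinct. For orthogonal $U$, the matrix $ZU$ has the same law as $Z$, so $\bar A$ has a version with $\bar A(U^\top KU)=U^\top\bar A(K)U$. Appendix B gives this version explicitly. Taking $U=I-2v_jv_j^\top$ shows that
$$\bar A(K)=\sum_ja_jv_jv_j^\top\quad\text{for some }a_j\ge0 .$$
Define $\mu_n=\frac1n\sum_j\delta_{s_j}$ and $\nu_n=\frac1n\sum_ja_j\delta_{s_j}$.

**Proposition 2.2 (Average prices).** The measure $\mu$ has mass $1$ and is supported away from $0$. The function $g$ is bounded. Weakly in probability, $\mu_n\to\mu$ and $\nu_n\to g\mu$.

This is a power-law version of the Marchenko–Pastur law and of the formula of Ledoit and Péché (2011). It is proved in Appendix A.

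Proposition 2.2 is not enough for a lower bound. The prices $a_j$ could oscillate between neighbouring eigenvalues, and an algorithm could then fit only the cheap directions. The next result, proved in Appendix B, rules this out.

**Proposition 2.3 (No hidden cheap directions).** $\ \mathbb E\,\frac1n\sum_j|a_j-g(s_j)|\to0$.

## 3 OPTIMAL INTERPOLATION-GENERALIZATION TRADE-OFF

**Proposition 3.1 (Lower bound).** Let $O$ be Haar distributed and let $\beta^\star$ be deterministic. For every algorithm and every $\omega>0$,
$$\liminf_n\mathbb E\big[\mathcal E_{\rm train}(\hat\beta)+\omega(\mathcal E_{\rm test}(\hat\beta)-1)\big]\ge\int\frac{\omega g}{1+\omega g}\,d\mu .$$

*Proof.* Put $\beta=\hat\beta-\beta^\star$ and $u=X^\top\beta$. Both are functions of $X$, $\varepsilon$ and the random seed of the algorithm. The training error is $\|u-\varepsilon\|^2/n$, and the excess test error is $\|\Sigma^{1/2}O^\top\beta\|^2$.

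Let $P$ be the orthogonal projection onto the column space of $X_0$. Replacing $O$ by $O(2P-I)$ preserves the law of $(X_0,O)$. It also leaves $X$, and hence $\beta$, unchanged. Averaging over this replacement and using convexity and (3),
$$\mathbb E\|\Sigma^{1/2}O^\top\beta\|^2\ge\mathbb E\|\Sigma^{1/2}PO^\top\beta\|^2=\tfrac1n\mathbb E[u^\top Au].$$

Given $X_0$, the matrix $X$ is uniform among matrices with Gram matrix $X_0^\top X_0$. So $X$ and $X_0$ are conditionally independent given $K$, and $\mathbb E[u^\top Au]=\mathbb E[u^\top\bar A(K)u]$.

Write $u_j=v_j^\top u$ and $e_j=v_j^\top\varepsilon$. Minimizing over $u_j$ gives
$$(u_j-e_j)^2+\omega a_ju_j^2\ge\frac{\omega a_j}{1+\omega a_j}\,e_j^2 .$$
Since $\mathbb E[e_j^2\mid K]=1$, the expectation in the statement is at least $\mathbb E\frac1n\sum_j\omega a_j/(1+\omega a_j)$. The summand is Lipschitz in $a_j$, so Proposition 2.3 lets us replace $a_j$ by $g(s_j)$. The function $g$ is continuous $\mu$-almost everywhere, so Proposition 2.2 completes the proof. $\square$

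**Proposition 3.2 (Errors of a filter).** Let $f$ be a filter that is continuous $\mu$-almost everywhere. Let $f_n$ be filters that agree with $f$ on $(0,n^{\alpha/2}]$ and satisfy $s(1-f_n(s))^2\le Cn^{\alpha/2}$ for all $s$. Then, uniformly in $O$ and $\|\beta^\star\|\le b$,
$$\mathbb E\,\mathcal E_{\rm train}(\hat\beta_{f_n})\to\int(1-f)^2d\mu,\qquad \mathbb E\,\mathcal E_{\rm test}(\hat\beta_{f_n})\to1+\int gf^2d\mu .$$

*Proof.* The estimator is rotation-equivariant, so we may take $O=I$. It is linear in $y$, so the contributions of noise and signal add in expectation.

By (3), the noise contributes $\mathbb E\int(1-f_n)^2d\mu_n$ to the training error and $\mathbb E\frac1n\sum_ja_jf_n(s_j)^2$ to the excess test error. By Propositions 2.2 and 2.3, these converge to the two integrals.

The signal contributes $d^\top\hat\Sigma d$ and $d^\top\Sigma d$, where $d=(I-f_n(n^\alpha\hat\Sigma))\beta^\star$ and $f_n(0):=0$. We have $\|d\|\le b$ and $d^\top\hat\Sigma d\le Cb^2n^{-\alpha/2}$. Finally,
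$$d^\top\Sigma d\le d^\top\hat\Sigma d+\|\hat\Sigma-\Sigma\|\,\|d\|^2,\qquad \mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2(\operatorname{tr}\Sigma)^2/n .\tag{4}$$
Since $\operatorname{tr}\Sigma$ is bounded, both signal terms vanish in the limit. $\square$

*Proof of Theorem 1.4.* The integral $\int(1-f_\omega)^2d\mu$ increases continuously and strictly from $0$ to 1 with $\omega$, so $\omega$ exists and is unique. Proposition 3.2 gives the upper bound. For the lower bound, a supremum over $O$ dominates the Haar average. Now apply Proposition 3.1 and the identity
$$\frac{\omega g}{1+\omega g}=(1-f_\omega)^2+\omega gf_\omega^2=\min_{z\in\mathbb R}\big[(1-z)^2+\omega gz^2\big].\qquad\square$$

The same identity shows that
$$\mathcal E^{\rm opt}_{\alpha,\gamma}(\tau)-1=\min\Big\{\int gf^2d\mu:\ \int(1-f)^2d\mu\le\tau\Big\},\tag{5}$$
and that $f_\omega$ is the only minimizer up to $\mu$-null sets.

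### 3.1 Suboptimality of ridge regression and early stopping

*Proof of Theorem 1.5.* Ridge regression and gradient flow have the filters $f_R(s)=s/(s+r)$ and $f_G(s)=1-e^{-ts}$. Proposition 3.2 applies to both. Choose $r$ and $t$ so that both limiting training errors equal $\tau$.

The first inequality holds because $g>0$. If the second were an equality, uniqueness in (5) would give $f_R=f_\omega$, that is, $sg(s)=r/\omega$ for $\mu$-almost every $s$. This contradicts Lemma 2.1.

For the third inequality, $f_G-f_R$ has the sign of $e^{ts}-1-s/r$, which is strictly convex and vanishes at $0$. The two training errors agree, so $f_G-f_R$ takes both signs on $\mathcal S$. Hence it has the sign of $s-s_0$ for some $s_0>0$. By Lemma 2.1 there is $c>0$ such that, on $\mathcal S$, we have $sg(s)\le c$ for $s<s_0$ and $sg(s)\ge c$ for $s>s_0$. Therefore
$$\int g\,(f_G^2-f_R^2)\,d\mu\ \ge\ c\int\frac{f_G^2-f_R^2}{s}\,d\mu .$$
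For each $s$, the value $f_R(s)$ is the unique minimizer of $(1-z)^2+rz^2/s$. Integrating this fact and cancelling the equal training errors shows that the right side is positive.

The constant filter $1-\sqrt\tau$ is feasible in (5), so $\mathcal E^{\rm opt}_{\alpha,\gamma}(\tau)-1\le(1-\sqrt\tau)^2\int g\,d\mu$. For ridge regression, $\tau\to1$ corresponds to $k\to\infty$. The substitution $x\mapsto k^{-1/\alpha}x$ gives $\mathcal I(k)\to0$ and $\mathcal J(k)/\mathcal I(k)\to1-1/\alpha$. By (1),
$$\frac{\mathcal E^{\rm ridge}(\tau)-1}{1-\tau}=\frac{\mathcal J}{2\mathcal I-\mathcal J-\mathcal I^2}\to\frac{\alpha-1}{\alpha+1}.\qquad\square$$

## 4 DEPENDENCE ON THE SPECTRUM

### 4.1 Closed form and monotonicity in $\alpha$

When $\gamma=0$, the measure $\mu$ is a positive free stable law. The angular parametrization of such laws is due to Biane, in the appendix to Bercovici and Pata (1999).

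*Proof of Theorem 1.6.* Here $\mathcal I(k)=c_\alpha k^{-1/\alpha}$ with $c_\alpha=\mathcal I(1)$. Write $k=\rho e^{i\theta}$, $\phi=\theta/\alpha$ and $\psi=\theta-\phi$. Then
$$\mathcal R(k)=\rho e^{i\theta}-c_\alpha\rho^{1-1/\alpha}e^{i\psi}.$$
This is real exactly when $\rho^{1/\alpha}=c_\alpha\sin\psi/\sin\theta$. In that case it equals $-s$, where $s=\rho\sin\phi/\sin\psi=\rho h$. Hence $g(s)=h^{-2}$.

By Lemma 2.1, $ds/d\theta=-\mathcal R'(k)\,dk/d\theta$ never vanishes. Also $s\to\infty$ as $\theta\to\pi$. So $\theta\mapsto s$ is an increasing parametrization of $\mathcal S$.

The function $\log k+(\alpha-1)\mathcal I(k)$ has derivative $\mathcal R'(k)/k$. Along $k_s$, its imaginary part therefore has $s$-derivative $-\operatorname{Im}(1/k_s)$, which is $\pi$ times the density of $\mu$. Since $\mathcal I(k_s)=1+he^{-i\theta}$, this imaginary part equals $\pi q(\theta)$. As $q(0+)=0$, the function $q$ is the distribution function of $\mu$, and $\partial_\theta q>0$. The formulas now follow from Theorem 1.4.

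For item 1, note that $h=1$ when $\alpha=2$. For item 2, note that $\theta\,\partial_\theta\log h=\phi\cot\phi-\psi\cot\psi$. This has the sign of $\alpha-2$, because $z\cot z$ decreases on $(0,\pi)$.

For item 3, we show that $h$ is strictly decreasing in $\alpha$ when the quantile $q$ is held fixed. Use subscripts for partial derivatives in the coordinates $(\alpha,\theta)$. First,
$$\frac{h_\alpha}h=-\frac{\theta\sin\theta}{\alpha^2\sin\phi\sin\psi}<0 .$$
Along a level curve of $h$, parametrized by $\theta$, we have $\phi'=\sin\phi\cos\psi/\sin\theta$ and $\psi'=\sin\psi\cos\phi/\sin\theta$. Put $S=\sin\phi/\phi$. Differentiating $\pi q=\theta-(\psi/\phi)h\sin\theta$ along this curve gives
$$\pi q'=1-S\cos\phi+\psi S\,\big[(S-\cos\phi)\cot\psi+\sin\phi\big].$$
We have $\cos\phi<S<1$. Also $\cot\psi>-\cot\phi$, because $\psi<\pi-\phi$. So the bracket exceeds $(1-S\cos\phi)/\sin\phi>0$. This shows that
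$$q'=q_\theta-q_\alpha h_\theta/h_\alpha>0 .$$
Multiplying by $h_\alpha/q_\theta<0$ gives $h_\alpha-h_\theta q_\alpha/q_\theta<0$. The left side is the derivative of $h$ in $\alpha$ at fixed $q$.

In the variable $q$, problem (5) minimizes $\int_0^1f^2h^{-2}dq$ subject to $\int_0^1(1-f)^2dq\le\tau$. The minimizer for a given $\alpha$ is therefore feasible, and strictly cheaper, for any smaller $\alpha$. $\square$

**Lemma 4.1.** For fixed $q\in(0,1)$, we have $h\to q$ as $\alpha\to\infty$.

*Proof.* For $\alpha\ge2$ we have $0<h\le1$. Expanding $\sin\theta=\sin(\phi+\psi)$ gives $\pi q=\theta-\psi S(\cos\phi+h\cos\psi)$. Let $(\theta_0,h_0)$ be a limit point of $(\theta,h)$. Since $\phi\to0$, we get $\pi q=-\theta_0h_0\cos\theta_0$. From $h\sin\psi=\sin\phi$ we get $h_0\sin\theta_0=0$. As $q>0$, these force $\theta_0=\pi$ and $h_0=q$. $\square$

### 4.2 The worst case over all Gaussian designs

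*Proof of Theorem 1.7.* Put $\omega=t^{-2}$ and $f(q)=q^2/(q^2+\omega)$. Define
$$\tau(t)=\int_0^1(1-f)^2dq,\qquad \Delta(t)=\int_0^1\frac{f^2}{q^2}\,dq .$$
Elementary integration shows that $\tau(t)$ and $1+\Delta(t)$ are the two expressions in the theorem. The function $\tau(t)$ decreases strictly from $1$ to $0$. As $t\to\infty$, we have $\tau(t)\sim\pi/(4t)$ and $\Delta(t)\sim\pi t/4$.

*Lower bound.* Take $p=n^2$ and $\beta^\star=0$. After rescaling the inputs by a constant, which an algorithm can undo, every power-law model belongs to $\mathcal G_n$. Proposition 3.1 and Theorem 1.4 give $\mathcal E^{\rm opt}(\tau;\mathcal G)\ge\mathcal E^{\rm opt}_{\alpha,0}(\tau)$. At $\tau=\tau(t)$, (5) and Lemma 4.1 give
$$\tau+\omega\big(\mathcal E^{\rm opt}_{\alpha,0}(\tau)-1\big)\ge\int_0^1\frac{\omega\,dq}{\omega+h^2}\ \xrightarrow{\ \alpha\to\infty\ }\ \int_0^1\frac{\omega\,dq}{\omega+q^2}=\tau+\omega\Delta(t).$$

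*Upper bound.* Let $\Sigma$ now be any covariance allowed in $\mathcal G_n$. Fix $\eta\in(0,1)$ and let $m=\lfloor(1-\eta)n\rfloor$. Let the columns of $V\in\mathbb R^{n\times m}$ be the Gram–Schmidt orthonormalization of the first $m$ rows of $X$. Put $F=\mathrm{diag}(f(1-j/n))_{j\le m}$. For $e\in\mathbb R^n$, let $Le$ be the vector supported on the first $m$ coordinates that satisfies
$$X^\top Le=VFV^\top e .$$
This is a weighted sum of the least squares fits on the first $j$ features, for $j\le m$. The algorithm computes the ridge regressor $\beta_0$ with regularizer $\varrho=n^{-1/4}$ and outputs
$$\hat\beta=\beta_0+L(y-X^\top\beta_0).$$

We use triangular invariance, as in James and Stein (1961). The first $m$ rows of $X$ equal $BZ_m$, where $B$ is the lower triangular Cholesky factor of the leading block of $\Sigma$, and $Z_m$ is standard Gaussian. Then $Z_m=TV^\top$ with $T$ lower triangular, and
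$$\|\Sigma^{1/2}Le\|^2=\|T^{-\top}FV^\top e\|^2 .\tag{6}$$
Let $Z_j$ be the first $j$ rows of $Z_m$. The first $j$ rows of $T^{-1}$ have total squared norm $\operatorname{tr}(Z_jZ_j^\top)^{-1}$, whose mean is $j/(n-j-1)$. So row $j$ has mean squared norm $(n-1)/((n-j)(n-j-1))$. Whatever $\Sigma$ is, we obtain
$$\mathbb E\|\Sigma^{1/2}L\varepsilon\|^2\to\int_\eta^1\frac{f^2}{q^2}\,dq,\qquad \tfrac1n\mathbb E\|\varepsilon-X^\top L\varepsilon\|^2\to\eta+\int_\eta^1(1-f)^2dq .\tag{7}$$

It remains to remove the signal. Put $d=\beta_0-\beta^\star$, so that $\hat\beta-\beta^\star=L\varepsilon+d-LX^\top d$. From $d=(\hat\Sigma+\varrho I)^{-1}(X\varepsilon/n-\varrho\beta^\star)$ we get
$$\mathbb E[\|d\|^2\mid X]\le b^2+\frac{\operatorname{tr}\hat\Sigma}{n\varrho^2},\qquad \mathbb E[d^\top\hat\Sigma d\mid X]\le\varrho b^2+\frac{\operatorname{tr}\hat\Sigma}{n\varrho}.$$
Here $\mathbb E(\operatorname{tr}\hat\Sigma)^2\le3$. By (4), $\mathbb E\,d^\top\Sigma d\to0$. By (6), $\|\Sigma^{1/2}LX^\top d\|^2\le n\|T^{-1}\|^2\,d^\top\hat\Sigma d$. This also has vanishing mean, since $n\|T^{-1}\|^2$ has bounded moments by fact (G1) of Appendix A. The training residual is $(I-VFV^\top)(\varepsilon-X^\top d)$, in which the term $X^\top d$ is likewise negligible. All these estimates are uniform over $\mathcal G_n$.

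Thus (7) gives the limiting errors of $\hat\beta$. The excess test error is at most $\Delta(t)$, and the training error is at most $\tau(t)+\eta$. To meet the target $\tau(t)$, run the algorithm with a parameter $t'>t$ and with $\eta=\tau(t)-\tau(t')$. Letting $t'\downarrow t$ completes the proof. $\square$

## 5 ADDITIONAL RELATED WORKS AND NOVELTY OF OUR WORK

*Technical novelty of Proposition 2.3.* The quantity $sg(s)$ is the shrinkage function of Ledoit and Péché (2011), who identified it as a local average of eigenvector overlaps. Ding et al. (2024) proved convergence of individual overlaps using local laws and the eigenvector moment flow. They assume $p\asymp n$ and a spectrum bounded above and below, which excludes Assumption 1.2. Our proof instead bounds the divided differences of the conditional means $a_j$. The step from such a bound to strong convergence follows the idea of logarithmic compactness criteria, as in Ben Belgacem and Jabin (2013).

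*Optimal spectral filters.* Lecoiu et al. (2026), Lu et al. (2026) and Stark et al. (2026) optimize prediction risk within classes of spectral filters in the proportional regime. Our problem constrains the training error, allows $p\gg n$, and ranges over all algorithms. That a filter is optimal is a conclusion of Theorem 1.4.

*Early stopping.* Ali et al. (2019) and Wu et al. (2025) show that suitably stopped gradient methods have risk at most a constant times that of ridge regression. Boncoraglio and Zdeborová (2026) compare the two at equal memorization error in a model with label noise. Theorem 1.5 gives a strict ordering at equal squared training error below the noise floor.

## 6 DISCUSSION AND LIMITATIONS

*Knowledge of the covariance.* For $p\gg n$, the optimal excess error tends to zero if the covariance is known (Ghosh and Belkin, 2022). It is given by Theorem 1.6 if only the power-law spectrum is known. It never exceeds the value in Theorem 1.7, even if the spectrum is unknown too.

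**Limitations.** The results are asymptotic and concern Gaussian inputs and linear predictors. The lower bound does not apply to algorithms that exploit a known eigenbasis, such as standardizing features known to be uncorrelated. Monotonicity in $\alpha$ is proved only for $\gamma=0$.

# Appendix

## A Proof of Proposition 2.2: average prices

### A.1 Norm bounds

Call a sequence of nonnegative random variables $\xi_n$ *tame* if there is a constant $C$ such that $\mathbb E(\xi_n-C)_+^\ell\to0$ for every $\ell\ge1$. Sums, products and conditional expectations of tame sequences are tame. We use two standard facts about a standard Gaussian matrix $\Gamma$ (Halko et al., 2011, Section 10.1).

**(G1)** If $\Gamma$ is $l\times m$ with $m\ge l+4$, then for $t\ge1$,
$$\mathbb P\Big(\|\Gamma^\dagger\|\ge\frac{e\sqrt m}{m-l+1}\,t\Big)\le t^{-(m-l+1)}.$$
Hence $m\|\Gamma^\dagger\|^2$ is tame when $m\to\infty$ and $l/m$ stays bounded away from $1$.

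**(G2)** If $\Gamma$ has $n$ columns and $D$ is deterministic, then $\mathbb E\|D\Gamma\|\le\|D\|_F+\sqrt n\,\|D\|$. Moreover, $\|D\Gamma\|$ exceeds its mean by $t\|D\|$ with probability at most $e^{-t^2/2}$.

Let $m=\min(p,2n)$. A subscript $1$ denotes a matrix built from the first $m$ rows of $W$, and a subscript $2$ denotes one built from the remaining rows. Thus $K=K_1+K_2$ and $A_1=K_1^{-1}N_1K_1^{-1}$. Likewise, "top" refers to the rows $i\le n/2$ and "bot" to the others.

**Lemma A.1.** The norms of $K^{-1}$, $K_1^{-1}$, $K_{\rm bot}$, $K_2$, $A$ and $A_1$ are tame.

*Proof.* We have $K\succeq K_1\succeq2^{-\alpha}Z_1^\top Z_1/n$, so (G1) handles the inverses. Since $\alpha>1$, we have $\operatorname{tr}\Lambda_{\rm bot}=O(n)$, and also $\|\Lambda_{\rm bot}\|\le2^\alpha$. So (G2) handles $K_{\rm bot}$, and $K_2\preceq K_{\rm bot}$.

Let $\varsigma$ be the least eigenvalue of $Z_{\rm top}Z_{\rm top}^\top/n$. By (G1), $1/\varsigma$ is tame. We have $K_{\rm top}^2\succeq\varsigma N_{\rm top}$ and $N_{\rm bot}\preceq2^\alpha K_{\rm bot}$. Using $K_{\rm top}K^{-1}=I-K_{\rm bot}K^{-1}$,
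$$\|A\|\le\varsigma^{-1}\big(1+\|K_{\rm bot}\|\|K^{-1}\|\big)^2+2^\alpha\|K_{\rm bot}\|\|K^{-1}\|^2 .$$
The same argument with $m$ in place of $p$ handles $A_1$. $\square$

In particular, $\max_ja_j\le C_n:=\mathbb E[\|A\|\mid K]$, and $C_n$ is tame.

### A.2 Positive regularizers

For $r>0$, the equation $\mathcal R(k)=r$ reads $r/k+\mathcal I(k)=1$. It has a unique positive root $k(r)$, because the left side decreases from $\infty$ to $0$. The next lemma amounts to formula (1). We prove it because we need convergence in $L^1$.

**Lemma A.2.** For each $r>0$, in $L^1$,
$$\int\frac{d\mu_n}{s+r}\to\frac1{k(r)},\qquad \int\frac{s^2\,d\nu_n}{(s+r)^2}\to k'(r)-1 .$$
Moreover, $\mu_n$ converges weakly in probability to a probability measure $\bar\mu$.

*Proof.* Let $\sqrt n\,w_i^\top$ be row $i$ of $Z$, so that $K=\sum_i\lambda_iw_iw_i^\top$ and $N=\sum_i\lambda_i^2w_iw_i^\top$. Put
$$G=(K+rI)^{-1},\quad G_i=(K-\lambda_iw_iw_i^\top+rI)^{-1},\quad \xi_i=w_i^\top G_iw_i,\quad \xi_i'=w_i^\top G_i^2w_i .$$
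The Sherman–Morrison formula gives $Gw_i=G_iw_i/(1+\lambda_i\xi_i)$. Hence
$$1-\frac rn\operatorname{tr}G=\frac1n\sum_i\frac{\lambda_i\xi_i}{1+\lambda_i\xi_i},\qquad \frac1n\operatorname{tr}(GNG)=\frac1n\sum_i\frac{\lambda_i^2\xi_i'}{(1+\lambda_i\xi_i)^2}.\tag{8}$$

Resampling one column of $Z$ changes $K$ by a matrix of rank at most $2$. By interlacing and the Efron–Stein inequality, $\frac1n\operatorname{tr}G$ and $\frac1n\operatorname{tr}G^2$ have variance $O(1/n)$. Pass to a subsequence along which their means converge to $z$ and $z'$. We have $z>0$, since at least $n/2$ eigenvalues of $K$ are at most $\|K_{\rm bot}\|$. For a fixed symmetric $M$, $\operatorname{Var}(w_i^\top Mw_i)\le2\|M\|^2/n$. Together with interlacing, this gives $\xi_i\to z$ and $\xi_i'\to z'$ in $L^2$, uniformly in $i$.

The summands in (8) are bounded by $1$ and by $\lambda_i^2\|Gw_i\|^2\le\|GNG\|\le\|A\|$, respectively. So replacing $(\xi_i,\xi_i')$ by $(z,z')$ changes them by $o(1)$ in $L^1$, uniformly for $i/n$ in a compact subset of $(0,\infty)$. Their means are at most $\min(1,\lambda_i/r)$ and $\min(C,\lambda_i^2/r^2)$, which controls the remaining indices. Therefore
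$$1-rz=\mathcal I(1/z),\qquad \tfrac1n\operatorname{tr}(GNG)\to z'z^{-2}\mathcal J(1/z)\ \text{ in }L^1 .$$

The first equation says that $z=1/k(r)$, whatever the subsequence. This proves the first limit. Since $r/k(r)\to1$ as $r\to\infty$, no mass escapes, and $\mu_n$ converges weakly in probability to a probability measure $\bar\mu$. Consequently
$$z'=\int\frac{d\bar\mu}{(s+r)^2}=\frac{k'(r)}{k(r)^2}.$$
The limit of $\frac1n\operatorname{tr}(GNG)$ is thus $k'\mathcal J(k)=k'-1$, where we used $\mathcal R'=1-\mathcal J$. Conditioning on $K$ gives the second limit. $\square$

### A.3 Continuation to negative regularizers

*Proof of Proposition 2.2.* By Lemma A.1, $\bar\mu$ is supported in $[c,\infty)$ for some $c>0$. Every subsequence has a further subsequence along which, almost surely, $\limsup C_n\le C$, $\mu_n\to\bar\mu$, and the limits of Lemma A.2 hold for all rational $r$. Along it, $\nu_n\le C_n\mu_n$ is tight. Any limit point $\nu$ satisfies $\nu\le C\bar\mu$ and, after integrating in $r$,
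$$\frac1{k(r)}=\int\frac{\bar\mu(dt)}{t+r},\qquad k(r)=\text{const}+r+\int\frac{tr}{t+r}\,\nu(dt).$$
It suffices to show that $\bar\mu=\mu$ and $\nu=g\mu$.

These formulas extend $k$ analytically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}k(r)>0$ when $\operatorname{Im}r>0$. The identity $\mathcal R(k(r))=r$ persists. At $r=-s+i\eta$ with $\eta>0$,
$$\frac{\operatorname{Im}k}{|k|^2}=\int\frac{\eta\,\bar\mu(dt)}{(t-s)^2+\eta^2},\qquad \operatorname{Im}k=\eta+\int\frac{\eta\,t^2\,\nu(dt)}{(t-s)^2+\eta^2}.\tag{9}$$

We have $\mathcal R(k)\to0$ as $k\to0$. Indeed, $\mathcal I$ is bounded near $0$ if $\gamma>0$, and equals $c_\alpha k^{-1/\alpha}$ if $\gamma=0$. So $|k(r)|$ is bounded below on $|r|\ge c/2$. By (9), $\bar\mu$ has a bounded density, and hence so does $\nu$.

Now apply Fatou's theorem to $k$ and $-1/k$. For almost every $s$, the limit $\kappa_s=\lim_{\eta\downarrow0}k(-s+i\eta)$ exists and is finite and nonzero, and
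$$\frac{d\bar\mu}{ds}=\frac{\operatorname{Im}\kappa_s}{\pi|\kappa_s|^2},\qquad \frac{d\nu}{ds}=\frac{\operatorname{Im}\kappa_s}{\pi s^2}.$$
If $\operatorname{Im}\kappa_s>0$, then $\mathcal R(\kappa_s)=-s$, so $s\in\mathcal S$ and $\kappa_s=k_s$. Conversely, let $s\in\mathcal S$. For small $\eta$, the local inverse of $\mathcal R$ at $k_s$ sends $-s+i\eta$ into $\mathcal D$. By Lemma 2.1, its value there is $k(-s+i\eta)$, so again $\kappa_s=k_s$.

Hence $\bar\mu=\mu$ and $\nu=g\mu$. Finally, $\nu\le C\mu$ and the continuity of $g$ on $\mathcal S$ give $g\le C$ on $\mathcal S$. $\square$

## B Proof of Proposition 2.3: no hidden cheap directions

The main step is a bound on divided differences.

**Lemma B.1.** For all large $n$,
$$\mathbb E\sum_{i\ne j}\frac{|a_i-a_j|}{|s_i-s_j|}\le Cn^2 .$$

*Proof. Step 1: a smooth version of $\bar A$.* Write $W_1=QK_1^{1/2}$, where $Q\in\mathbb R^{m\times n}$ has orthonormal columns. In these coordinates, Lebesgue measure is proportional to $\det(K_1)^{(m-n-1)/2}\,dK_1\,dQ$, with $dQ$ uniform (Muirhead, 1982, Theorem 2.1.14). Let $\zeta=(Q,W_2)$, and let $d\zeta$ be the product of $dQ$ and the law of $W_2$. With respect to $dK\,d\zeta$, the pair $(K,\zeta)$ has density proportional to
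$$\Phi(K,\zeta)=\det(K_1)^{\frac{m-n-1}2}\exp\Big(-\frac n2\operatorname{tr}(Q^\top\Lambda_1^{-1}QK_1)\Big)\mathbf 1\{K_1\succ0\},\qquad K_1=K-K_2 .$$
In the same variables,
$$A=K^{-1}\big(K_1^{1/2}Q^\top\Lambda_1QK_1^{1/2}+N_2\big)K^{-1},\qquad \bar A(K)=\frac{\int A\,\Phi\,d\zeta}{\int\Phi\,d\zeta}.$$
The denominator is positive for every $K\succ0$.

For large $n$ we have $m-n\ge4$. Then $\Phi$ and $A\Phi$, extended by zero, are continuously differentiable in $K\succ0$. Indeed, near the boundary $\Phi=O(\lambda_{\min}(K_1)^{3/2})$, while the derivative of $K_1^{1/2}$ is $O(\lambda_{\min}(K_1)^{-1/2})$. The derivatives are bounded locally in $K$ and uniformly in $\zeta$, because $K_2\preceq K$ wherever $\Phi\neq0$. We may therefore differentiate under the integral. For a symmetric direction $H$,
$$\partial_H\bar A=\mathbb E\big[\partial_HA+(A-\bar A)\operatorname{tr}(\Psi H)\,\big|\,K\big],\qquad \Psi=\frac{m-n-1}2K_1^{-1}-\frac n2Q^\top\Lambda_1^{-1}Q .\tag{10}$$
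Since $\|\Lambda_1^{-1}\|\le2^\alpha$, the ratio $\|\Psi\|/n$ is tame.

*Step 2: divided differences are derivatives.* For orthogonal $U$, the substitution $\zeta\mapsto(QU,W_2U)$ preserves $d\zeta$. It shows that $\bar A(U^\top KU)=U^\top\bar A(K)U$. Fix $K$ and $i\ne j$, and differentiate this identity along $U=\exp(t(v_iv_j^\top-v_jv_i^\top))$ at $t=0$. With $H=v_iv_j^\top+v_jv_i^\top$, we get
$$(s_i-s_j)\,\partial_H\bar A=(a_i-a_j)H .$$
Since $v_i^\top\bar Av_j=0$, formula (10) yields
$$\frac{a_i-a_j}{s_i-s_j}=\mathbb E\big[v_i^\top(\partial_HA)v_j+2(v_i^\top Av_j)(v_i^\top\Psi v_j)\,\big|\,K\big].\tag{11}$$

*Step 3: bounding the two terms.* By Cauchy–Schwarz,
$$\sum_{i,j}|v_i^\top Av_j|\,|v_i^\top\Psi v_j|\le\|A\|_F\|\Psi\|_F\le n\|A\|\|\Psi\|,$$
and the right side has mean $O(n^2)$.

For the first term in (11), put $Y=K_1^{1/2}$ and $Y'=\partial_HY$. Then $\partial_HA=M+M^\top$, where
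$$M=-K^{-1}HA+K^{-1}(Y'Y)\,A_1\,K_1K^{-1}.$$
We have $Y'Y+YY'=H$. In an eigenbasis of $Y$ with eigenvalues $y_a$, this gives $(Y'Y)_{ab}=H_{ab}\,y_b/(y_a+y_b)$. So $\|Y'Y\|\le\|H\|_F=\sqrt2$. Also $\|K_1K^{-1}\|\le1+\|K_2\|\|K^{-1}\|$. By Lemma A.1, $\|\partial_HA\|$ is bounded by a tame variable that does not depend on $(i,j)$. Summing the absolute value of (11) over $i\ne j$ proves the lemma. $\square$

*Proof of Proposition 2.3.* Fix $T>0$, $\eta>0$ and an integer $L\ge1$. For $1\le l\le L$, cut $(0,T]$ into $2^l$ equal cells. For $s_j\le T$, let $a_j^{(l)}$ be the average of the $a_i$ over those $s_i$ in the cell of $s_j$. Put
$$D_l=\frac1n\sum_{s_j\le T}|a_j-a_j^{(l)}| .$$
The cells containing at most $\eta n2^{-l}$ eigenvalues contain at most $\eta n$ eigenvalues in total. In every other cell, $|a_j-a_j^{(l)}|\le\frac{2^l}{\eta n}\sum_i|a_i-a_j|$, with the sum taken over the cell. Hence
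$$D_l\le\eta C_n+\frac{2^l}{\eta n^2}\sum_{i\ne j}|a_i-a_j|\,\mathbf 1\{|s_i-s_j|\le T2^{-l}\}.$$
For each pair, $\sum_l2^l\,\mathbf 1\{|s_i-s_j|\le T2^{-l}\}\le2T/|s_i-s_j|$. Lemma B.1 therefore gives
$$\frac1L\sum_{l=1}^L\mathbb ED_l\le C\eta+\frac{CT}{\eta L}.$$

Let $g_l$ be the function obtained by averaging $g$ with respect to $\mu$ on each cell of level $l$. The measure $\mu$ has no atoms, and $g$ is continuous $\mu$-almost everywhere. So Proposition 2.2 and the tameness of $C_n$ give, for each fixed $l$,
$$\mathbb E\,\frac1n\sum_{s_j\le T}|a_j^{(l)}-g(s_j)|\to\epsilon_l:=\int_0^T|g_l-g|\,d\mu .$$
By martingale convergence, $\epsilon_l\to0$ as $l\to\infty$. Applying the triangle inequality and averaging over $l$, we obtain
$$\limsup_n\mathbb E\,\frac1n\sum_j|a_j-g(s_j)|\le C\mu((T,\infty))+C\eta+\frac{CT}{\eta L}+\frac1L\sum_{l=1}^L\epsilon_l ,$$
where $C$ does not depend on $T$, $\eta$ or $L$. Let $L\to\infty$, then $\eta\to0$, and then $T\to\infty$. $\square$
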